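\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Step Sizes for Which Stability of the ODE Implies\\
Convergence of Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic approximation (SA) algorithm converges to a globally asymptotically stable equilibrium of its ODE, provided that the iterations are bounded. The known criteria for boundedness impose further conditions on the vector field. We determine the step sizes for which no further condition is needed. In dimension at least two, a nonincreasing Robbins--Monro sequence $\{\al_t\}$ gives almost sure convergence for every globally Lipschitz, globally asymptotically stable vector field if and only if $\al_0+\dots+\al_t=o(\ln t)$. There is also an exact condition without monotonicity. For a given Lipschitz constant $L$ and dimension at least three, the step sizes $c/t$ have this property if and only if $cL<1/2$ when the noise variance is bounded, and if and only if $cL<1/4$ when it may grow quadratically. Finally, we find the cost of such a guarantee. Among all rules, adaptive or not, that choose steps below $1/L$ and converge for all these vector fields, the best exponent of convergence is $\gamma/(2L)$ instead of the classical $1/2$, where $\gamma$ is the local decay rate of the ODE. Averaging the iterations does not improve it.
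\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R^d$ be a function that can be measured only with noise. The stochastic approximation (SA) algorithm of Robbins and Monro \cite{RM} looks for a zero of $f$ by means of the recursion
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\al_t y_{t+1},\qquad y_{t+1}=f(\theta_t)+\xi_{t+1},
\end{equation}
where $\al_t$ is the step size and $\xi_{t+1}$ is the measurement error. The ODE method \cite{Ljung,Benaim99} compares $\theta_t$ with solutions of
\begin{equation}\label{eq:ODE}
\dot\theta=f(\theta)
\end{equation}
at the time
\[
\tau_t:=\al_0+\dots+\al_{t-1}.
\]
Its basic conclusion is that, if $\theta^*$ is a globally asymptotically stable equilibrium of \eqref{eq:ODE}, then $\theta_t\to\theta^*$ on the event that the iterations are bounded.

There are two main ways of proving boundedness. Borkar and Meyn \cite{BM} require the stability of a second ODE, obtained by rescaling $f$ at infinity; see \cite{BCDKM,LCZ} for Markovian noise. Vidyasagar \cite{MV}, building on Gladyshev \cite{Glad}, requires a Lyapunov function with quadratic upper and lower bounds and a bounded Hessian. Later work in this direction permits biased or heavy-tailed noise \cite{KV,Nguyen}. In particular, \cite{Nguyen} matches the step sizes to the moments of the noise, once such a Lyapunov function is given. All these results ask more of $f$ than the stability of \eqref{eq:ODE}.

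A theme of \cite{MV} is that boundedness can be traced to one condition on the step sizes, namely $\sum\al_t^2<\infty$, as long as a suitable Lyapunov function exists. The need to find this function is identified there as the main obstacle. This suggests the question studied here: \emph{for which step sizes is the stability of \eqref{eq:ODE} enough by itself?}

Theorem \ref{thm:main} answers this question for globally Lipschitz vector fields. The necessary and sufficient condition is
\[
\sum_{t}\al_t^2e^{\lambda\tau_t}<\infty\quad\text{for every }\lambda>0 .
\]
For nonincreasing step sizes it reduces to $\tau_t=o(\ln t)$. Theorems \ref{thm:suff} and \ref{thm:nec} identify the critical value of $\lambda$ for a given Lipschitz constant and a given growth rate of the noise. These step sizes are small, and one may hope to recover the classical rate $t^{-1/2}$ by adapting them to the measurements. Theorem \ref{thm:adapt} shows that this is impossible, and gives the best exponent that can be achieved. Theorem \ref{thm:markov} extends the positive result to noise driven by a finite Markov chain.

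Two earlier ideas are used. The first is shadowing. Bena\"im \cite{Benaim96} and Bena\"im and Hirsch \cite{BH} showed that, when the step sizes decrease fast enough compared with the expansion rate of the flow, bounded iterations are asymptotic to a single solution of the ODE; see also \cite[Section 8]{Benaim99}. Our proof of sufficiency is their argument of running the flow backward, combined with a moment bound that makes it unnecessary to assume boundedness. The second is Pemantle's discovery \cite{Pem} that an urn process can converge to an equilibrium that attracts from one side only if the slope on that side is at most $1/2$, and does so with positive probability if it is smaller. Our counterexamples make the noise cross infinitely many such equilibria, and then embed them in a globally asymptotically stable system without increasing the Lipschitz constant. Most of the paper is devoted to these converse results. Examples in which small \emph{deterministic} inputs destabilize a stable ODE are given in \cite{SK,TH}.

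Section \ref{sec:main} lists the assumptions, recalls earlier theorems, and states and discusses the new ones. The proofs are in Section \ref{sec:proofs}, examples are in Section \ref{sec:ex}, and the remaining questions are in Section \ref{sec:conc}.

\section{Statements of Main Results}\label{sec:main}

\subsection{List of Assumptions}

We write $|\cdot|$ for the Euclidean norm. The initial guess $\theta_0$ is deterministic, and the noise is adapted to a filtration $\{\F_t\}$. Each theorem uses some of the following assumptions.
\begin{enumerate}
\item[(F1)] $f$ is globally Lipschitz with constant $L>0$.
\item[(F2)] The ODE \eqref{eq:ODE} has a globally asymptotically stable equilibrium $\theta^*$.
\item[(N1)] $E(\xi_{t+1}\mid\F_t)=0$ for all $t$.
\item[(N2)] $E(|\xi_{t+1}|^2\mid\F_t)\le\sigma^2(1+|\theta_t|^2)^\beta$ for all $t$, where $\sigma<\infty$ and $\beta\in[0,1]$.
\item[(RM)] The $\al_t\in(0,1)$ are deterministic, $\sum\al_t^2<\infty$, and $\sum\al_t=\infty$.
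\end{enumerate}
The case $\beta=0$ is that of bounded variance, and $\beta=1$ is the assumption of \cite{BM,MV}. We put
\[
\kappa:=2(1+\beta)L .
\]
Under (F1), the solution $s(\tau,\theta)$ of \eqref{eq:ODE} starting at $\theta$ exists for all $\tau\in\R$. By Gronwall's inequality, $s(\tau,\cdot)$ is Lipschitz with constant $e^{L|\tau|}$.

\subsection{Restatement of the Theorems of Borkar--Meyn and Vidyasagar}

These two theorems are recalled only for comparison.

\begin{known}[\cite{BM}]\label{thm:BM}
Suppose (F1), (F2), (N1), (N2) and (RM) hold. Suppose that $f_\infty(\theta)=\lim_{r\to\infty}f(r\theta)/r$ exists, and that $0$ is globally asymptotically stable for $\dot\theta=f_\infty(\theta)$. Then $\theta_t\to\theta^*$ almost surely.
\end{known}

\begin{known}[{\cite[Theorem 5]{MV}}]\label{thm:MV}
Suppose $f(\theta^*)=0$ and (F1), (N1), (N2) and (RM) hold. Suppose that some $C^2$ function $V$ with bounded Hessian satisfies
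\[
a|\theta-\theta^*|^2\le V(\theta)\le b|\theta-\theta^*|^2,\qquad
\IP{\nabla V(\theta)}{f(\theta)}\le-\phi(|\theta-\theta^*|),
\]
where $a,b>0$, $\phi(0)=0$, and $\phi$ has a positive infimum on each compact subset of $(0,\infty)$. Then $\theta_t\to\theta^*$ almost surely.
\end{known}

\subsection{Preliminaries}

Besides standard martingale theory, the proofs use the following two results.

\begin{known}[Robbins and Siegmund \cite{RS}]\label{thm:RS}
Let $z_t,\delta_t,\psi_t$ be finite, nonnegative and adapted, with $E(z_{t+1}\mid\F_t)\le z_t+\delta_t-\psi_t$. Then, almost surely on $\{\sum\delta_t<\infty\}$, the sequence $z_t$ has a finite limit and $\sum\psi_t<\infty$.
\end{known}

\begin{known}[Kurzweil, Massera; see \cite{Kellett}]\label{thm:KM}
Under (F1) and (F2) there is a radially unbounded $C^\infty$ function $V$ with $V(\theta^*)=0$, such that $V(\theta)>0$ and $\IP{\nabla V(\theta)}{f(\theta)}<0$ for $\theta\ne\theta^*$.
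\end{known}

\begin{definition}
A step size sequence is \textbf{safe for $(L,\beta)$} in dimension $d$ if $\theta_t\to\theta^*$ almost surely for every $f$ satisfying (F1) and (F2), every $\theta_0$, and every noise satisfying (N1) and (N2).
\end{definition}

\begin{definition}
A \textbf{step size rule} is a sequence of Borel functions that determine $\al_t$ from $(\theta_0,y_1,\dots,y_t)$. A rule need not satisfy (RM).
\end{definition}

\subsection{Theorem Statements}

\begin{theorem}\label{thm:main}
Suppose (RM) holds and $d\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The step sizes are safe for $(L,1)$ for every $L>0$.
\item[(b)] For every globally Lipschitz $C^\infty$ function $f$ satisfying (F2), the iterations with $\theta_0=0$ and i.i.d.\ standard Gaussian noise are bounded almost surely.
\item[(c)] $\sum_t\al_t^2e^{\lambda\tau_t}<\infty$ for every $\lambda>0$.
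\end{enumerate}
If $\{\al_t\}$ is nonincreasing, they are also equivalent to
\begin{enumerate}
\item[(d)] $\tau_t=o(\ln t)$.
\end{enumerate}
\end{theorem}

This is deduced from the next two theorems, in which $L$ and $\beta$ are fixed.

\begin{theorem}\label{thm:suff}
Suppose (F1), (N1), (N2) and (RM) hold, and
\begin{equation}\label{eq:suff}
\sum_t\al_t^2(1+\tau_t)^2e^{\kappa\tau_t}<\infty .
\end{equation}
\begin{enumerate}
\item There is a random vector $Y$ such that
\begin{equation}\label{eq:shadow}
e^{L\tau_t}\,|\theta_t-s(\tau_t,Y)|\to0\quad\text{almost surely.}
\end{equation}
Hence the iterations are bounded almost surely if all forward solutions of \eqref{eq:ODE} are bounded. They converge almost surely to a zero of $f$ if all these solutions converge. In particular, the step sizes are safe for $(L,\beta)$.
\item Conversely, if $L\al_t<1$ for all $t$, then for each $y\in\R^d$ there is a $\theta_0$ for which the noise-free iterations satisfy \eqref{eq:shadow} with $Y=y$.
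\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nec}
Suppose (RM) holds and
\begin{equation}\label{eq:nec}
\sum_t\al_t^2e^{\kappa\tau_t}=\infty .
\end{equation}
Let $d\ge2$ if $\beta=0$, and $d\ge3$ otherwise.
\begin{enumerate}
\item There are a function $f$ satisfying (F1) and (F2), and a conditionally Gaussian noise satisfying (N1) and (N2), such that $\Pr\{|\theta_t|\to\infty\}>0$ for every $\theta_0$.
\item If $\beta=0$, the noise can be taken i.i.d.\ standard Gaussian. In that case, for every $L'>L$, there is also such an example in which $f$ is $C^\infty$ with Lipschitz constant $L'$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose (RM) holds, and let $d$ be as in Theorem \ref{thm:nec}.
\begin{enumerate}
\item Let $\{\al_t\}$ be nonincreasing and $\bar c:=\limsup\tau_t/\ln t$. The sequence is safe for $(L,\beta)$ if $\kappa\bar c<1$, and is not safe if $\kappa\bar c>1$.
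\item The sequence $\al_t=c/(t+t_0)$ is safe for $(L,\beta)$ if and only if $2(1+\beta)cL<1$.
\end{enumerate}
\end{corollary}

Next we allow the step sizes to depend on the measurements in an arbitrary way.

\begin{theorem}\label{thm:adapt}
Let $d\ge2$, $0<\gamma<L$ and $0<\delta<1$. For every step size rule with values in $(0,1/L)$, there are a function $f$ satisfying (F1) and (F2), an initial guess, and a uniformly bounded noise satisfying (N1), for which one of the following holds.
\begin{enumerate}
\item[(i)] $|\theta_t|\to\infty$ with probability at least $1-\delta$.
\item[(ii)] The function $f$ satisfies the hypotheses of Theorems \ref{thm:BM} and \ref{thm:MV}, and is affine near $\theta^*$ with eigenvalues $-L$ and $-\gamma$. Yet, with positive probability,
\[
t^{\gamma/(2L)}\dist\bigl(\theta^*,\conv\{\theta_0,\dots,\theta_t\}\bigr)\to\infty .
\]
\end{enumerate}
The exponent is sharp. For each $\rho<\gamma/(2L)$, some sequence $c/(t+t_0)$ with values in $(0,1/L)$ is safe for $(L,0)$. For the problems in this class, it gives $|\theta_t-\theta^*|=O(t^{-\rho})$ almost surely whenever $f$ is differentiable at $\theta^*$ and all eigenvalues of its Jacobian there have real part at most $-\gamma$.
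\end{theorem}

The last theorem concerns a case of the Markovian setting proposed for study in \cite[Section 5]{MV}.

\begin{theorem}\label{thm:markov}
Let $\{X_t\}$ be an irreducible Markov chain on a finite set, with stationary distribution $\pi$. Let $\theta_{t+1}=\theta_t+\al_tH(\theta_t,X_{t+1})$, where each $H(\cdot,x)$ is globally Lipschitz, and put $f=\sum_x\pi(x)H(\cdot,x)$. Suppose $\{\al_t\}$ is nonincreasing, satisfies (RM), and has $\tau_t=o(\ln t)$. Then $\theta_t-s(\tau_t,Y)\to0$ almost surely for some random vector $Y$. In particular, (F2) implies that $\theta_t\to\theta^*$ almost surely.
\end{theorem}

\subsection{Discussion of the Theorems}

\subsubsection{Theorems \ref{thm:main} and \ref{thm:suff}}

Theorems \ref{thm:BM} and \ref{thm:MV} restrict the vector field and allow all sequences satisfying (RM). Theorem \ref{thm:main} allows all globally Lipschitz fields satisfying (F2), and finds exactly how the step sizes must then be restricted. The hypothesis $d\ge2$ is needed, because for $d=1$ Theorem \ref{thm:MV} applies to all these fields with $V=|\theta-\theta^*|^2$.

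Theorem \ref{thm:suff} does not assume that $f$ has a unique zero, or that any equilibrium is Lyapunov stable. When $L\al_t<1$, its second part shows that the conditions placed on the ODE in the first part are also necessary, if the conclusions are to hold for all initial guesses and noises.

\subsubsection{Theorem \ref{thm:nec}}

The value of $\kappa$ can be explained as follows. A solution can approach an invariant hyperplane as fast as $e^{-L\tau}$ without ever crossing it. At the same time another coordinate can grow like $e^{L\tau}$, which multiplies the noise by $e^{\beta L\tau}$. Relative to the distance from the hyperplane, the noise at step $t$ then has variance of order $\al_t^2e^{\kappa\tau_t}$. If these variances are not summable, the iterations cross.

\subsubsection{Theorem \ref{thm:adapt}}

For $f(\theta)=-L\theta$ and i.i.d.\ Gaussian noise, the step sizes $c/t$ give a mean square error of order $1/t$ exactly when $cL>1/2$; this threshold goes back to Chung \cite{Chung}. By Corollary \ref{cor}, no such choice is safe. Theorem \ref{thm:adapt} shows that a conflict between safety and speed remains for all step size rules below $1/L$. Since (ii) concerns the convex hull, it covers Polyak--Ruppert averaging \cite{PJ} as well. There is no contradiction with the stabilization schemes of Kamal \cite{Kamal} and Chen \cite{Chen}. The former assumes a Lyapunov function with a bounded Hessian, and the latter resets the iterations.

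\section{Proofs of the Theorems}\label{sec:proofs}

The letter $C$ denotes a finite constant that does not depend on $t$ and may change from line to line. Since $\sum\al_t^2<\infty$, the products $\prod_{j=t}^{k-1}(1+L\al_j)$ are within constant factors of $e^{L(\tau_k-\tau_t)}$, uniformly in $t\le k$. The same is true of $\prod_{j=t}^{k-1}(1-L\al_j)^{-1}$, provided that $L\al_j<1$ for all $j\ge t$.

\subsection{Proof of Theorem \ref{thm:suff}}

\begin{lemma}\label{lem:moment}
Under (F1), (N1), (N2) and (RM), we have $1+E|\theta_t|^2\le Ce^{2L\tau_t}$, where $C$ depends only on $L$, $\sigma$, $|f(0)|$, $|\theta_0|$ and $\sum\al_t^2$.
\end{lemma}

\begin{proof}
Put $n_t=(1+E|\theta_t|^2)^{1/2}$ and $b=|f(0)|/L$. By (N1), (N2) and Minkowski's inequality,
\[
n_{t+1}^2\le[(1+L\al_t)n_t+L\al_tb]^2+\sigma^2\al_t^2n_t^2 .
\]
Hence $n_{t+1}+b\le(1+\sigma^2\al_t^2)^{1/2}(1+L\al_t)(n_t+b)$. Now iterate.
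\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:shadow}
Suppose (F1) and (RM) hold and $\sum\al_t^2e^{2L\tau_t}<\infty$. Let $\{\theta_t\}$ satisfy \eqref{eq:SA}. Suppose that the series $R_t:=\sum_{k\ge t}\al_k\xi_{k+1}$ converges and that $\sum_t\al_te^{L\tau_t}|R_t|<\infty$. Then $e^{L\tau_t}|\theta_t+R_t-s(\tau_t,Y)|\to0$ for some $Y\in\R^d$.
\end{lemma}

\begin{proof}
The sequence $\phi_t=\theta_t+R_t$ satisfies $\phi_{t+1}=\phi_t+\al_tf(\phi_t-R_t)$. With $b=|f(0)|/L$, this gives
\[
|\phi_{t+1}|+b\le e^{L\al_t}(|\phi_t|+b)+L\al_t|R_t| ,
\]
and so $|f(\phi_t)|\le L(|\phi_t|+b)\le Ce^{L\tau_t}$. For $0<\al<1$, Gronwall's inequality gives
\begin{equation}\label{eq:euler}
|s(\al,\phi)-\phi-\al f(\phi)|\le Le^L\al^2|f(\phi)| .
\end{equation}
Therefore the one-step errors $\Delta_t:=|\phi_{t+1}-s(\al_t,\phi_t)|$ satisfy
\[
\Delta_t\le L\al_t|R_t|+C\al_t^2e^{L\tau_t},\qquad \sum_te^{L\tau_{t+1}}\Delta_t<\infty .
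\]
For $k\ge t$, the Lipschitz bound for the backward flow yields
\begin{equation}\label{eq:telescope}
|s(\tau_t-\tau_{k+1},\phi_{k+1})-s(\tau_t-\tau_k,\phi_k)|\le e^{L(\tau_{k+1}-\tau_t)}\Delta_k .
\end{equation}
Taking $t=0$ shows that $Y=\lim_ks(-\tau_k,\phi_k)$ exists. Summing \eqref{eq:telescope} over $k\ge t$ gives
$e^{L\tau_t}|s(\tau_t,Y)-\phi_t|\le\sum_{k\ge t}e^{L\tau_{k+1}}\Delta_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
By Lemma \ref{lem:moment} and Jensen's inequality, $E|\xi_{t+1}|^2\le Ce^{2\beta L\tau_t}$. So the series $R_t$ converges almost surely, and $E|R_t|^2\le C\sum_{k\ge t}\al_k^2e^{2\beta L\tau_k}$. Comparison with integrals gives $\sum_t\al_t(1+\tau_t)^{-2}<\infty$ and $\sum_{t\le k}\al_te^{2L\tau_t}\le Ce^{2L\tau_k}$. By the Cauchy--Schwarz inequality and an exchange of sums,
\[
E\Bigl(\sum_t\al_te^{L\tau_t}|R_t|\Bigr)^2
\le C\sum_t\al_t(1+\tau_t)^2e^{2L\tau_t}E|R_t|^2
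\le C\sum_k\al_k^2(1+\tau_k)^2e^{\kappa\tau_k}<\infty .
\]
Thus Lemma \ref{lem:shadow} applies to almost every sample path. The martingale $M_t=\sum_{k<t}e^{L\tau_k}\al_k\xi_{k+1}$ is bounded in mean square, so it converges. Summation by parts gives $e^{L\tau_t}|R_t|\le\sup_{k>t}|M_k-M_t|\to0$. This proves \eqref{eq:shadow}. The other statements in the first part follow, because the limit of a convergent solution is an equilibrium.

For the second part, let $G_t(\theta)=\theta+\al_tf(\theta)$. By the contraction principle, $G_t$ is a bijection whose inverse has Lipschitz constant $(1-L\al_t)^{-1}$. Put $x_k=s(\tau_k,y)$. By \eqref{eq:euler}, $|x_{k+1}-G_k(x_k)|\le C\al_k^2e^{L\tau_k}$. Hence, for fixed $t$, consecutive terms of the sequence $G_t^{-1}\circ\dots\circ G_{k-1}^{-1}(x_k)$, $k\ge t$, differ by at most $Ce^{-L\tau_t}\al_k^2e^{2L\tau_k}$. Its limit $\theta_t$ satisfies $\theta_{t+1}=G_t(\theta_t)$ and $e^{L\tau_t}|\theta_t-x_t|\to0$.
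\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

Call $A\subset\R$ a \emph{grid} if it contains $0$, is locally finite, and is unbounded above and below. Every solution of $\dot x=\dist(x,A)$ stays between two consecutive points of the grid. The first lemma turns such a system into a globally asymptotically stable one, by adding a coordinate $w$ that acts as a clock. A solution is sent to the equilibrium once the clock has run too far ahead of the other coordinates.

\begin{lemma}\label{lem:clock}
Let $n\in\{1,2\}$, and let $A_1,\dots,A_n$ be grids. Let $h:\R\to(0,1]$ be Lipschitz with constant $\gamma<1$, and let $W:\R_+\to\R_+$ be nondecreasing. Then there is a vector field $F$ on $\R^{n+1}$, with Lipschitz constant $1$, that has a globally asymptotically stable equilibrium, is affine near it, and satisfies
\begin{equation}\label{eq:clock}
F(u,w)=\bigl(\dist(x^1,A_1),\dots,\dist(x^n,A_n),h(w)\bigr)
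\quad\text{if } w\le W(\min_i|x^i|).
\end{equation}
Here $u=(x^1,\dots,x^n)$.
\end{lemma}

\begin{proof}
We may assume that $\gamma\ge1/2$. Define $c>0$ by $\gamma^2+2c^2=1$. For each closed interval $I$ between consecutive points of $A_i$, put $W_I=\max_{x\in I}W(|x|)+|I|/c$ and
\[
g_i(x,w)=\min\{\dist(x,A_i),\,c(W_I-w)_+\},\qquad x\in I .
\]
These definitions agree on $A_i$, where they give $0$. The increments of $g_i$ satisfy $|\Delta g_i|\le\max\{|\Delta x|,c|\Delta w|\}$ on each strip $I\times\R$, and hence everywhere. So
\[
F_0(u,w):=(g_1(x^1,w),\dots,g_n(x^n,w),h(w))
\]
satisfies $|\Delta F_0|^2\le|\Delta u|^2+(nc^2+\gamma^2)|\Delta w|^2$, and has Lipschitz constant $1$. It also satisfies \eqref{eq:clock}.

Choose a continuous nondecreasing function $\bar W$ on $\R_+$, equal to a constant $\bar w$ on $[0,5]$, such that $\bar W(r)\ge W_I$ for each of the finitely many intervals $I$ that meet $[-r,r]$. Then $\bar W\ge W$. Let $D=\{(u,w):w>\bar W(|u|)\}$, and let $m(u,w)$ be the distance from $(u,w)$ to the complement of $D$. Put
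\[
F_1(u,w)=\Bigl(-\frac c2\,\min\{m,1\}\,\frac{u}{\max\{1,|u|\}},\ \ \min\Bigl\{h(w),\,1-\frac m2\Bigr\}\Bigr).
\]
The two components have Lipschitz constants $c$ and $\gamma$, so $F_1$ has Lipschitz constant at most $1$. On the boundary of $D$, both $F_0$ and $F_1$ equal $(0,h(w))$. Let $F=F_1$ on $D$ and $F=F_0$ elsewhere. A segment from $D$ to its complement meets the boundary, so $F$ has Lipschitz constant $1$. It satisfies \eqref{eq:clock}, since the region in \eqref{eq:clock} does not meet $D$.

Every solution enters $D$. Otherwise it is a solution for $F_0$, for which the hyperplanes $x^i=a$, $a\in A_i$, are invariant. Then $u$ is bounded, while $\dot w=h(w)>0$ forces $w\to\infty$. This contradicts $w\le\bar W(|u|)$.

Since $\bar W$ is nondecreasing, $m$ is a function of $(|u|,w)$ that is nonincreasing in $|u|$ and nondecreasing in $w$. Along a solution in $D$, $|u|$ does not increase, and $w$ increases as long as $m<2$. Thus $m$ does not decrease while $0<m<2$. It follows that the solution stays in $D$ with $m$ bounded away from zero, and so $u\to0$.

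When $(u,w)\in D$ and $|u|\le1$, we have $\min\{m,4\}=\min\{w-\bar w,4\}$. Put $w^*=\bar w+2$. Then $\dot w=\min\{h(w),(w^*-w)/2\}$ for $w\le\bar w+4$, and $\dot w\le-1$ for larger $w$. Hence $w\to w^*$. Finally, $F=(-cu/2,-(w-w^*)/2)$ near $(0,w^*)$, so this equilibrium is stable.
\end{proof}

The second lemma shows that the noise crosses the points at which the ODE stops.

\begin{lemma}\label{lem:cross}
Suppose (RM) and \eqref{eq:nec} hold, and $\sum\al_t^2e^{2\beta L\tau_t}<\infty$. Let $A\subset\R$ be nonempty and locally finite, and let
\[
x_{t+1}=x_t+L\al_t\dist(x_t,A)+\al_tb_t\zeta_{t+1}.
\]
Here $\{x_t\}$, $\{b_t\}$ and $\{\zeta_t\}$ are adapted, $b_t>0$, and $\zeta_{t+1}$ is standard Gaussian and independent of $\F_t$. Then $x_t\to+\infty$ almost surely on the event that $b_te^{-\beta L\tau_t}$ is bounded and bounded away from zero.
\end{lemma}

\begin{proof}
For an integer $K\ge1$, truncate $b_te^{-\beta L\tau_t}$ to the interval $[1/K,K]$. This does not change the process on the event that all these numbers already lie in that interval. So we may assume that they do. Write $\eta_{t+1}=\al_tb_t\zeta_{t+1}$.

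Let $q_t>0$ be deterministic, let $T<T'\le\infty$, and suppose that $v:=\sum_{T\le t<T'}q_t^2\al_t^2e^{2\beta L\tau_t}$ is finite. Put $X=\sum_{T\le t<T'}q_t\eta_{t+1}$. Conditionally on $\F_T$, we have $EX=0$, $v/K^2\le EX^2\le K^2v$, and $Ee^{\lambda X}\le e^{\lambda^2K^2v/2}$ for all real $\lambda$. The last bound gives $EX^4\le16K^4v^2$. By H\"older's inequality,
\[
EX_+=\tfrac12E|X|\ge\tfrac12(EX^2)^{3/2}(EX^4)^{-1/2}\ge\sqrt v/(8K^5).
\]
The Paley--Zygmund inequality for $X_+$ now gives, with $p=1/(256K^{12})$,
\begin{equation}\label{eq:PZ}
\Pr\{X>p\sqrt v\mid\F_T\}\ge p .
\end{equation}

The series $\sum\eta_t$ converges almost surely, so $x_t$ is the sum of a nondecreasing sequence and a convergent one. It tends either to $+\infty$ or to a finite limit. A finite limit belongs to $A$, because $\sum\al_t=\infty$. Fix $a\in A$ and a time $t_1$ such that $L\al_t<1$ for $t\ge t_1$. It is enough to show that
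\[
B=\{x_t\to a,\ \text{and } \dist(x_t,A)=|x_t-a|\text{ for all }t\ge t_1\}
\]
is a null event. Put $z_t=x_t-a$, $P_t=\prod_{k=t_1}^{t-1}(1+L\al_k)$ and $Q_t=\prod_{k=t_1}^{t-1}(1-L\al_k)^{-1}$. Since $|z|\ge\pm z$, on $B$ we have, for $t\ge t_1$,
\begin{equation}\label{eq:two}
Q_{t+1}z_{t+1}\ge Q_tz_t+Q_{t+1}\eta_{t+1},\qquad
\frac{z_{t+1}}{P_{t+1}}\ge\frac{z_t}{P_t}+\frac{\eta_{t+1}}{P_{t+1}} .
\end{equation}

Let $M_t=\sum_{k=t_1}^{t-1}Q_{k+1}\eta_{k+1}$, and apply \eqref{eq:PZ} with $q_t=Q_{t+1}$. By \eqref{eq:nec}, $v\to\infty$ as $T'\to\infty$. Hence $\Pr\{\sup_tM_t>\ell\mid\F_T\}\ge p$ for every level $\ell$ and every $T\ge t_1$. By L\'evy's zero-one law, $\sup_tM_t=\infty$ almost surely. The first inequality in \eqref{eq:two} shows that, almost surely on $B$, $z_T>0$ for infinitely many $T$.

If $z_T>0$ and $\sum_{t\ge T}\eta_{t+1}/P_{t+1}>0$, then $B$ does not occur, since the second inequality in \eqref{eq:two} would give $z_t\to\infty$. By \eqref{eq:PZ} with $q_t=1/P_{t+1}$ and $T'=\infty$, we get $\Pr\{B\mid\F_T\}\le1-p$ on $\{z_T>0\}$. But $\Pr\{B\mid\F_T\}\to1$ almost surely on $B$. Hence $\Pr(B)=0$.
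\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $\zeta_t=(\zeta_t^1,\dots,\zeta_t^d)$ be i.i.d.\ standard Gaussian vectors. Steps 1 and 2 produce $n\in\{1,2\}$, grids $A_i$, and a process $u_t=(x_t^1,\dots,x_t^n)$ of the form
\begin{equation}\label{eq:walls}
x^i_{t+1}=x^i_t+L\al_t\dist(x_t^i,A_i)+\al_tb_t\zeta^i_{t+1},\qquad x_0^i=1,
\end{equation}
such that $\min_ix_t^i\to\infty$ on an event $G$ of positive probability.

\medskip\noindent\emph{Step 1: the case $\sum\al_t^2e^{2L\tau_t}=\infty$.}
This includes the case $\beta=0$. Take $n=1$, $A_1=\Z$ and $b_t=1$. By Lemma \ref{lem:cross}, applied with $\beta=0$, we have $x_t^1\to\infty$ almost surely.

\medskip\noindent\emph{Step 2: the case $\sum\al_t^2e^{2L\tau_t}<\infty$.}
Take $n=2$ and $b_t=(1+|u_t|^2)^{\beta/2}$. The two coordinates will take turns: while one grows, it amplifies the noise that carries the other across its next grid point.

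Consider \eqref{eq:walls} for an arbitrary pair $\A=(A_1,A_2)$ of locally finite sets containing $0$, always with the same Gaussian variables. Let $N_t=\sum_{k<t}\al_kb_k(\zeta^1_{k+1},\zeta^2_{k+1})$. By Lemma \ref{lem:moment} and Doob's inequality, there are numbers $\e_T\to0$, \emph{not depending on $\A$}, such that
\begin{equation}\label{eq:doob}
E\sup_{t\ge T}|N_t-N_T|^2\le\e_T .
\end{equation}
In particular $N_t$ converges almost surely. So each coordinate of $u_t$ either converges or tends to $+\infty$. Moreover, $v_t=|u_t-N_t|+\sup_k|N_k|$ satisfies $v_{t+1}\le(1+L\al_t)v_t$, so that $|u_t|=O(e^{L\tau_t})$ almost surely.

Suppose that $A_1$ and $A_2$ are finite, and let $a_i=\max A_i$. Then the following hold.
\begin{enumerate}
\item[(P1)] If $x_T^i\ge a_i+2$ and $\sup_{t\ge T}|N_t-N_T|\le1$, then $\liminf e^{-L\tau_t}x_t^i>0$.
\item[(P2)] Almost surely, if one coordinate tends to $\infty$, then so does the other.
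\end{enumerate}
For (P1), put $z_t=x_t^i-(N_t^i-N_T^i)-a_i-1$ for $t\ge T$. Then $z_T\ge1$ and $z_t\le x_t^i-a_i\le\dist(x_t^i,A_i)$, so $z_{t+1}\ge(1+L\al_t)z_t$. For (P2), note that if $x_t^i\to\infty$, then the hypothesis of (P1) holds for large $T$. So $b_te^{-\beta L\tau_t}$ is bounded and bounded away from zero, and Lemma \ref{lem:cross} applies to the other coordinate.

We now construct finite pairs $\A^m$, with processes $u^m$, and events $G_m$ on which both coordinates of $u^m$ tend to $\infty$. Begin with $\A^0=(\{0\},\{0\})$. Here $Ex^1_{t+1}\ge(1+L\al_t)Ex_t^1$, so the mean of $e^{-L\tau_t}x_t^1$ is bounded away from zero. This sequence is bounded in mean square, so it cannot tend to zero almost surely. By (P2), the event $G_0$ that both coordinates tend to $\infty$ has positive probability, say $2q$.

Suppose that $\A^m$ and $G_m$ are given, with $\Pr(G_m)=q+4\delta$ and $\delta>0$. Let $\bar a$ be the largest point in the two sets of $\A^m$. Choose a time $T_m\ge m$ so large that $\e_{T_m}\le\delta$ and that
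\begin{equation}\label{eq:ev1}
\text{both coordinates of }u^m_{T_m}\text{ are at least }\bar a+m+2
\end{equation}
on $G_m$, except on an event of probability at most $\delta$. Then choose $a>\bar a+1$ so large that
\begin{equation}\label{eq:ev2}
\max_{t\le T_m}|u_t^m|\le a/2
\end{equation}
with probability at least $1-\delta$. Form $\A^{m+1}$ by adding $\pm a$ to the first set if $m$ is even, and to the second set if $m$ is odd. Let $G_{m+1}$ be the part of $G_m$ on which \eqref{eq:ev1} and \eqref{eq:ev2} hold and the noise sums of $u^{m+1}$ satisfy $\sup_{t\ge T_m}|N_t-N_{T_m}|\le1$. By \eqref{eq:doob}, $\Pr(G_{m+1})\ge q+\delta$.

Because $0\in A_i$, adding points of modulus at least $a$ does not change $\dist(x,A_i)$ for $|x|\le a/2$. So $u^{m+1}=u^m$ up to time $T_m$ on $G_{m+1}$. By (P1), the coordinate whose set was not changed tends to $\infty$ on $G_{m+1}$. By (P2), so does the other, after a null set is discarded. This completes the induction.

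Let $A_1,A_2$ be the unions of the sets so constructed. They are grids. The event $G=\bigcap_mG_m$ has probability at least $q$. On $G$, the process $u$ for these grids agrees with $u^m$ up to time $T_m$, for every $m$. By \eqref{eq:ev1}, neither of its coordinates converges. So both tend to $\infty$.

\medskip\noindent\emph{Step 3: making the ODE stable.}
Put $w_t=L\tau_t+\sum_{k<t}\al_k\zeta_{k+1}^{n+1}$. For each integer $k\ge1$, the quantity $S_k=\sup\{w_t:\min_i|x_t^i|<k\}$ is less than $+\infty$ on $G$. Choose a nondecreasing sequence $W_k\ge0$ with $\Pr(G\cap\{S_k>W_k\})\le2^{-k-1}\Pr(G)$, and let $W=W_k$ on $[k-1,k)$. With probability at least $\Pr(G)/2$, the event $G$ occurs and $w_t\le W(\min_i|x_t^i|)$ for all $t$.

Take $F$ from Lemma \ref{lem:clock} with $h\equiv1$, and put $f=LF$. If $d>n+1$, give each remaining coordinate the drift $-L\theta^i$. Then (F1) and (F2) hold. Let $\xi_{t+1}$ be $\zeta_{t+1}$ in the case of Step 1. In the case of Step 2, multiply its first two coordinates by $(1+(\theta_t^1)^2+(\theta_t^2)^2)^{\beta/2}$. Then (N1) and (N2) hold.

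Start at $(u_0,0,\dots,0)$. By \eqref{eq:clock} and induction on $t$, the first $n+1$ coordinates of $\theta_t$ equal $(u_t,w_t)$ on the event just described. So $|\theta_t|\to\infty$ with positive probability. The process is Markov, and $\theta_1$ has an everywhere positive density for each $\theta_0$. Hence the same conclusion holds for every $\theta_0$.

\medskip\noindent\emph{Step 4: smoothing when $\beta=0$.}
Fix $\theta_0$. On $\{|\theta_t|\to\infty\}$, each ball is visited finitely often. As in Step 3, there are numbers $m_k\ge1$ such that, with positive probability, $|\theta_t|\to\infty$ and the ball of radius $k$ is visited at most $m_k$ times for every $k\ge1$. Choose a continuous function $\e(\cdot)>0$ with $\e(\theta)^2\le2^{-k}/m_k$ for $k-1\le|\theta|<k$. Then the set $\Gamma$ of paths with $|\theta_t|\to\infty$ and $\sum\e(\theta_t)^2\le1$ has positive probability.

Let $f$ be affine on the ball of radius $2r$ about $\theta^*$, and take $V$ from Theorem \ref{thm:KM}. Decrease $\e(\cdot)$ so that $\e|\nabla V|<-\IP{\nabla V}{f}$ for $|\theta-\theta^*|\ge r$. Let $\{\psi_j\}$ be a locally finite smooth partition of unity with compact supports. Put $\tilde f=\sum_j\psi_jf_j$, where $f_j$ is the convolution of $f$ with an even mollifier of radius $r_j<r$. Then $\tilde f$ is $C^\infty$, and it equals $f$ for $|\theta-\theta^*|\le r$. Its Jacobian is
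\[
\sum_j\psi_j\,Df_j+\sum_j(f_j-f)\nabla\psi_j^\top .
\]
Since $|f_j-f|\le Lr_j$, sufficiently small radii give $|\tilde f-f|\le\e$ and a Lipschitz constant at most $L'$. The function $V$ then shows that $\tilde f$ satisfies (F2).

Let $\mu$ and $\tilde\mu$ be the laws of the iterations for $f$ and $\tilde f$, and put $d_k=\tilde f(\theta_k)-f(\theta_k)$. On the first $t$ steps, the density of $\tilde\mu$ with respect to $\mu$ is
\[
\Lambda_t=\exp\sum_{k<t}\Bigl(\IP{d_k}{\xi_{k+1}}-\tfrac12|d_k|^2\Bigr).
\]
On $\Gamma$ we have $\sum|d_k|^2\le1$, so $\Lambda_\infty=\lim\Lambda_t$ is positive there, $\mu$-almost surely. Since $\Lambda_\infty$ is the density of the absolutely continuous part of $\tilde\mu$, we get $\tilde\mu(\Gamma)\ge\int_\Gamma\Lambda_\infty\,d\mu>0$. This extends to every $\theta_0$ as before.
\end{proof}

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:main}}

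\begin{proof}
Let $\{\al_t\}$ be nonincreasing and $\lambda>0$. Suppose $\lambda\bar c<1$, and choose $c'>\bar c$ with $\lambda c'<1$. For large $t$ we have $\tau_t\le c'\ln t$ and $\al_t\le\tau_t/t$. Hence $\al_t^2(1+\tau_t)^2e^{\lambda\tau_t}\le C(\ln t)^4t^{\lambda c'-2}$, which is summable. Conversely, if $\sum\al_t^2e^{\lambda\tau_t}<\infty$, then the Cauchy--Schwarz inequality gives
\[
e^{\lambda\tau_t/2}-1=\sum_{k<t}e^{\lambda\tau_k/2}(e^{\lambda\al_k/2}-1)\le C\sum_{k<t}\al_ke^{\lambda\tau_k/2}\le C\sqrt t ,
\]
so that $\lambda\bar c\le1$. This proves that (c) and (d) are equivalent. With $\lambda=\kappa$ and Theorems \ref{thm:suff} and \ref{thm:nec}, it also proves the first part of the corollary. If $\al_t=c/(t+t_0)$, then $\tau_t=c\ln t+O(1)$. So \eqref{eq:suff} holds when $\kappa c<1$, and \eqref{eq:nec} holds when $\kappa c\ge1$. This is the second part.

Now drop monotonicity. By Theorem \ref{thm:suff}, (c) implies (a), and clearly (a) implies (b). If (c) fails for some $\lambda$, then Theorem \ref{thm:nec} with $\beta=0$ and $L=\lambda/2$ shows that (b) fails.
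\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

\begin{proof}
Dividing $f$ and the noise by $L$, and multiplying the steps by $L$, we may assume that $L=1$ and $\gamma<1$. We may also assume that $d=2$: any further coordinates start at $0$, have drift $-\theta^i$, and receive no noise. The idea is that a rule that converges quickly must overshoot the root. We use each overshoot to move the iterations past one more grid point.

\medskip\noindent\emph{Step 1: a family of processes.}
For a sequence $\eta=(\eta_1,\eta_2,\dots)$ in $[0,1/4]$, define
\[
h_\eta(w)=\gamma\max\{\dist(w,\Z),\eta_j\}\quad\text{if }|w-j|\le\tfrac12,\ j\ge1,
\]
and $h_\eta(w)=\gamma/2$ for $w\le1/2$. This function has Lipschitz constant $\gamma$. Let $\chi$ be the indicator of $\bigcup_{j\in\Z}(j-\frac14,j)$, and let $U_t$ be i.i.d.\ uniform on $[-1,1]$. With steps chosen by the given rule, run
\begin{equation}\label{eq:ref}
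x_{t+1}=x_t+\al_t\bigl[\dist(x_t,\Z)+\tfrac18\chi(x_t)U_{t+1}\bigr],\qquad
w_{t+1}=w_t+\al_th_\eta(w_t),
\end{equation}
from $x_0=w_0=1/2$. All problems below use this initial guess and the noise $(\chi(x_t)U_{t+1}/8,\,0)$. If another vector field agrees with the drift in \eqref{eq:ref} along a sample path, then the rule sees the same measurements and produces the same path.

Suppose $x_t\in(j-1,j)$. If $\chi(x_t)=0$, then $x_t<x_{t+1}<j$. Otherwise $x_{t+1}\in(j-\frac38,j+\frac18)$, and its conditional law has a density. So almost surely no $x_t$ is an integer. Let $T_j$ be the first time that $x_t>j$, so that $T_0=0$. If $T_j<\infty$, then
\begin{equation}\label{eq:ratchet}
j<x_{T_j}\le j+\tfrac12,\qquad x_t\ge x_{T_j}\ \text{ for all }t\ge T_j .
\end{equation}

We choose positive numbers $\eta_1,\eta_2,\dots$ one at a time. Once $\eta_1,\dots,\eta_{k-1}$ are chosen, \emph{process $k$} means \eqref{eq:ref} with $\eta=(\eta_1,\dots,\eta_{k-1},0,0,\dots)$. For this process, $h_\eta(w)\le\gamma(k-w)$ for $w\le k$. Put $Q_t=\prod_{j<t}(1-\al_j)^{-1}$. Since $1-\gamma\al\ge(1-\al)^\gamma$, we have
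\begin{equation}\label{eq:slow}
k-w_t\ge\tfrac12Q_t^{-\gamma}>0 .
\end{equation}
Let $B_k$ be the event that $T_{k-1}<\infty$ and $T_k=\infty$ in process $k$.

\medskip\noindent\emph{Step 2: almost surely on $B_k$, $Q_t=o(\sqrt t)$.}
We need only consider paths with $Q_t\to\infty$, and on these $\sum\al_t=\infty$. Let $S$ be the first time that $x_t\ge k-1/2$. Between $T_{k-1}$ and $S$ there is no noise, and by \eqref{eq:ratchet} the drift is bounded away from zero. So $S<\infty$ on the paths in question.

For $S\le t<T_k$ we have $x_t\in[k-\frac12,k)$, and $Z_t:=Q_t(k-x_t)$ satisfies
\[
Z_{t+1}=Z_t-c_tU_{t+1},\qquad c_t:=\tfrac18\chi(x_t)\al_tQ_{t+1}=\tfrac18\chi(x_t)(Q_{t+1}-Q_t).
\]
Note that $Q_{t+1}$ and $c_t$ are $\F_t$-measurable. Put $z_t=\sqrt{Z_t}$ and $r_t=c_t/Z_t$ for $S\le t<T_k$, and $z_t=r_t=0$ otherwise. Then $z_{t+1}\le\sqrt{Q_{t+1}}$ for all $t$. We have $EU_t^2=1/3$ and
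\[
\sqrt{(1+v)_+}\le1+\frac v2-\frac{v^2}{20}\qquad\text{for }|v|\le\frac32 .
\]
Taking $v=-r_tU_{t+1}$ gives
\[
E(z_{t+1}\mid\F_t)\le z_t+\sqrt{Q_{t+1}}\;\mathbf 1\{t<S\text{ or }r_t>\tfrac32\}-\frac{z_tr_t^2}{60}\,\mathbf 1\{r_t\le\tfrac32\}.
\]
If $r_t>3/2$, then $T_k=t+1$ with conditional probability at least $1/6$. By the conditional Borel--Cantelli lemma, almost surely $r_t>3/2$ only finitely often. So Theorem \ref{thm:RS} shows that, almost surely on $\{S<\infty\}$, $z_t$ is bounded and $\sum z_tr_t^2<\infty$.

On the paths in question, it follows that $\sum_{t\ge S}c_t^2=\sum z_t^4r_t^2<\infty$. Also $k-x_t=Z_t/Q_t\to0$, so $\chi(x_t)=1$ for large $t$. Hence $\sum(Q_{t+1}-Q_t)^2<\infty$. The Cauchy--Schwarz inequality, applied to the tails of this series, gives $Q_t=o(\sqrt t)$.

\medskip\noindent\emph{Step 3: if $\Pr(B_k)>0$, then (ii) holds.}
For $0<\e<1/2$, define $f_\e(x,w)=(g(x),\tilde h(w))$ as follows. On $[\frac12,k-\frac12]$, let $g(x)=\max\{\dist(x,\Z),\e\}$ and $\tilde h=h_\eta$. Extend $g$ continuously with slope $-1$ on both sides of this interval, and extend $\tilde h$ with slope $-\gamma$. Then $f_\e$ has Lipschitz constant $1$, and equals $(k-x,\gamma(k-w))$ near $\theta^*=(k,k)$. Both $g(x)/(k-x)$ and $\tilde h(w)/(k-w)$ are bounded below by a positive constant. So $f_\e$ satisfies (F2) and the hypotheses of Theorem \ref{thm:MV}, with $V=|\theta-\theta^*|^2$. It satisfies those of Theorem \ref{thm:BM} with $f_\infty=(-x,-\gamma w)$.

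On $B_k$, process $k$ stays in $[\frac12,k)^2$. By \eqref{eq:ratchet}, the values of $x_t$ in $[\frac12,k-\frac12]$ are almost surely at a positive distance from $\Z$. Hence, for some $\e$, process $k$ coincides with the iterations for $f_\e$ on a part of $B_k$ of positive probability. There, since $w_t$ is increasing, \eqref{eq:slow} and Step 2 give
\[
t^{\gamma/2}\dist\bigl(\theta^*,\conv\{\theta_0,\dots,\theta_t\}\bigr)\ge t^{\gamma/2}(k-w_t)\ge\tfrac12(\sqrt t/Q_t)^\gamma\to\infty .
\]

\medskip\noindent\emph{Step 4: otherwise (i) holds.}
If $\Pr(B_k)=0$, use \eqref{eq:slow} to choose $\eta_k\in(0,1/4]$ such that, in process $k$,
\[
\Pr\{T_k<\infty,\ w_{T_k}>k-\eta_k\}\le2^{-k}\delta ,
\]
and go on to process $k+1$. If Step 3 never applies, we obtain a positive sequence $\eta$. Call \eqref{eq:ref} with this sequence the final process.

Process $k$, all later processes and the final process coincide until $w_t$ first exceeds $k-\eta_k$. So the event
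\[
E_k=\{T_j<\infty\text{ and }w_{T_j}\le j-\eta_j\text{ for }1\le j\le k\}
\]
is the same for all of them. Here $E_0$ is the sure event. Computing in process $k$ gives $\Pr(E_k)\ge\Pr(E_{k-1})-2^{-k}\delta$. Thus $\bigcap_kE_k$ has probability at least $1-\delta$. On this event the final process has $x_t\to\infty$ by \eqref{eq:ratchet}, and $w_t<k<x_t+1$ for $T_{k-1}\le t\le T_k$.

Apply Lemma \ref{lem:clock} with $n=1$, $A_1=\Z$, $h=h_\eta$ and $W(r)=r+1$. The resulting field satisfies (F1) and (F2). By \eqref{eq:clock}, its iterations coincide with the final process on $\bigcap_kE_k$. This is (i).

\medskip\noindent\emph{Step 5: sharpness.}
Return to general $L$. Choose $0<c<1/(2L)$ and $0<\gamma'<\gamma$ with $c\gamma'\ge\rho$, and take $t_0>c\max\{1,L\}$. The sequence $c/(t+t_0)$ satisfies \eqref{eq:suff} with $\beta=0$, and so it is safe for $(L,0)$. By (F2) and linearization at $\theta^*$, every solution of \eqref{eq:ODE} is $\theta^*+O(e^{-\gamma'\tau})$. Since $\gamma'<L$, \eqref{eq:shadow} gives $|\theta_t-\theta^*|=O(e^{-\gamma'\tau_t})=O(t^{-c\gamma'})$.
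\end{proof}

\subsection{Proof of Theorem \ref{thm:markov}}

\begin{proof}
Let $L$ be a common Lipschitz constant of the functions $H(\cdot,x)$. The recursion gives the deterministic bound $1+|\theta_t|\le Ce^{L\tau_t}=t^{o(1)}$. Also $\al_t\le\tau_t/t\le t^{-1+o(1)}$.

We use the standard Poisson equation decomposition \cite{BMP}. Let $\Pi$ be the transition matrix, acting on the variable $x$. The map $I-\Pi$ is invertible on functions of $\pi$-mean zero. So there is a function $\hat H(\theta,x)$, globally Lipschitz in $\theta$, with $\hat H-\Pi\hat H=H-f$. Put $D_t=\Pi\hat H(\theta_t,X_t)$. Then $\xi_{t+1}:=H(\theta_t,X_{t+1})-f(\theta_t)$ equals
\[
[\hat H(\theta_t,X_{t+1})-D_t]+[D_t-D_{t+1}]+[\Pi\hat H(\theta_{t+1},X_{t+1})-\Pi\hat H(\theta_t,X_{t+1})].
\]
Consider the contributions of the three brackets to $R_t=\sum_{k\ge t}\al_k\xi_{k+1}$. The first is a martingale difference bounded by $t^{o(1)}$. Its series converges almost surely, with a tail of root mean square at most $t^{-1/2+o(1)}$. The second contributes $\al_tD_t-\sum_{k\ge t}(\al_k-\al_{k+1})D_{k+1}$. Summing over dyadic blocks and using monotonicity bounds this by $t^{-1+o(1)}$. The third is bounded by $\al_tt^{o(1)}$, and so contributes at most $t^{-1+o(1)}$.

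Thus $\al_te^{L\tau_t}E|R_t|\le t^{-3/2+o(1)}$, which is summable. So is $\al_t^2e^{2L\tau_t}$. Lemma \ref{lem:shadow} applies almost surely, and $R_t\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:steps}
The sequence $\al_t=1/((t+2)\ln(t+2))$ has $\tau_t=\ln\ln t+O(1)$. It is therefore safe for every $(L,\beta)$. For $d\ge3$, the sequence $1/(t+2)$ is safe for $(L,0)$ exactly when $L<1/2$, and for $(L,1)$ exactly when $L<1/4$. The sequences $(t+2)^{-a}$ with $1/2<a<1$ are not safe for any $L>0$, even for smooth planar vector fields and i.i.d.\ Gaussian noise.
\end{example}

\begin{example}
Consider the double integrator with bounded feedback,
\[
f(x,v)=(v,\,-\tanh x-\tanh v).
\]
It is globally Lipschitz. The function $\ln\cosh x+v^2/2$ is radially unbounded and has derivative $-v\tanh v$ along solutions. So (F2) holds with $\theta^*=0$, by LaSalle's principle.

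Theorem \ref{thm:BM} does not apply, because $f_\infty(x,v)=(v,0)$ is unstable. Theorem \ref{thm:MV} does not apply for any choice of $V$. Indeed, its hypotheses imply $|s(\tau,\theta)|\le\sqrt{b/a}\,|\theta|$ for $\tau\ge0$. But $\dot v\ge-2$, so the solution starting at $(0,r)$, $r>0$, reaches $x\ge r^2/4$. Nevertheless, by Theorem \ref{thm:main}, the first sequence in Example \ref{ex:steps} gives almost sure convergence under (N1) and (N2).
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

For globally Lipschitz vector fields with a globally asymptotically stable equilibrium, the boundedness hypothesis of the ODE method can be dropped exactly when $\sum\al_t^2e^{\lambda\tau_t}<\infty$ for all $\lambda$. For every other Robbins--Monro sequence, some further hypothesis on $f$, such as those of \cite{BM,MV}, is needed as soon as $d\ge2$. Doing without one lowers the best exponent of convergence from $1/2$ to $\gamma/(2L)$, even when the step sizes are adaptive.

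Three questions are left open. For fixed $L$, conditions \eqref{eq:suff} and \eqref{eq:nec} differ by the factor $(1+\tau_t)^2$, so some sequences very close to $1/(\kappa t)$ are not classified. For $\beta>0$ our counterexample uses three dimensions, and we do not know whether the threshold is the same in the plane. Finally, the noise in Theorem \ref{thm:adapt} is degenerate and depends on the state. We do not know whether an adaptive rule can do better when the noise is known in advance to be i.i.d.\ and nondegenerate.

\end{document}
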